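# Merging Nearest Neighbors: A Short Proof of the Latent-Space Bounds for Teacher Guided Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A student distilled from a teacher with a $d$-dimensional latent space generalizes at rate $n^{-1/d}$, up to terms that measure the teacher's errors. This is the main theorem of Zaheer et al. (2022). Its difficult part is a complexity bound for Lipschitz functions, which is usually derived from metric entropy, nested partitions or Fourier smoothing. We prove that bound by deleting one sample point at a time and passing its random weight to its nearest neighbor. One volume comparison and the AM–GM inequality show that a cheap deletion always exists. The argument works for any norm and gives a rate constant independent of both dimensions when $d\ge3$. We recover the theorem for original and for generated samples. The printed statements need corrections to some constants and to the cases $d\le 2$, and we show by examples that these are unavoidable.

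## 1 Introduction

Learning a Lipschitz function on $\mathbb R^D$ from $n$ examples can leave a generalization gap of order $n^{-1/D}$. Teacher guided training (TGT), introduced by Zaheer et al. (2022), avoids this by using a pretrained generator with latent dimension $d\ll D$. Their Theorem 3.1 bounds the student's gap by $O(n^{-1/d})$ plus reconstruction and labeling errors. Their Theorem 3.2 treats generated samples, with a Wasserstein distance in place of the reconstruction error.

Both results depend on one estimate: bounded Lipschitz functions on a $d$-dimensional ball have Rademacher complexity $O(n^{-1/d})$ for $d\ge3$. Zaheer et al. cite this estimate. The proofs of it known to us approximate every function in the class down to some resolution, bound the approximation and the remainder separately, and then optimize the resolution.

In this work we leave the functions alone and shrink the sample. Moving a random weight of standard deviation $s$ through a distance $r$ costs at most a multiple of $rs$. Among $k$ points, nearest-neighbor distances have geometric mean $O(k^{-1/d})$. If the weights have total variance $n$, their standard deviations have geometric mean at most $\sqrt{n/k}$. Some point is therefore cheap to merge into its neighbor. Merging preserves the total variance, so the step can be repeated, and the sum of the costs is the required bound.

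The paper makes three contributions.

1. We prove the complexity estimate by a one-paragraph induction. It uses no covering numbers, partitions, approximating functions or tuning parameters.
2. We derive each TGT bound from it in a few lines. The only outside result needed, beyond elementary inequalities, is McDiarmid's inequality, which does not involve dimension.
3. We make every constant explicit and show by examples where the printed statements must be corrected.

## 2 Related Work

The rate $n^{-1/d}$ is classical, and our contribution is its proof. We review the existing routes and the ideas we borrow.

**Using metric entropy.** One can bound the covering numbers of a Lipschitz class and insert them into Dudley's entropy integral (von Luxburg and Bousquet, 2004). Chaining remains in use for this purpose; see Cole et al. (2026, App. B.4). Zaheer et al. cite Theorem 4.3 of Gottlieb et al. (2016), which follows this route. In its arXiv version, that theorem gives $n^{-1/(d+1)}$ for spaces of diameter one and doubling dimension $d$, so it does not by itself supply the exponent $1/d$. Theorem 4.4 of the same paper already accounts for data that lie only near a low-dimensional set.

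**Using nested partitions.** The rate for empirical measures goes back to Dudley (1969). Later accounts include Fournier and Guillin (2015), Weed and Bach (2019) and Chewi et al. (2024). The simplest earlier proof we know, and the closest to ours, is the dyadic argument as presented by Kloeckner (2018, Sec. 2). It builds nested cubes, expands each function in their indicators, bounds each level and the remainder, and chooses a depth according to $n$ and $d$. Our induction replaces these steps with a single repeated move. Optimized partition arguments give better numerical constants and need fewer moments when $d\geq3$ (Fournier, 2022).

**Using Fourier analysis.** Bobkov and Ledoux (2021) combine periodization, Parseval's identity and heat-kernel smoothing. Their method attains the sharp rate $\sqrt{\log n/n}$ for $d=2$. Ours, like the dyadic method, gives $\log n/\sqrt n$ there.

**Using nearest neighbors.** Bounding nearest-neighbor distances through disjoint balls is standard (Liitiäinen et al., 2008; Biau and Devroye, 2015). So is deleting a point that lies close to another and applying induction, as in bounds for Euclidean tours and trees (Steele, 1997). Costs of the form length times a power of mass are familiar from branched transport (Xia, 2003). The step we have not found elsewhere is to select the deleted point by the product of distance and standard deviation, with the total variance as the invariant.

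## 3 Latent-Space Bounds by Merging

Section 3.1 fixes the notation and Section 3.2 introduces the merging lemma. The generalization bounds are in Section 3.3, followed by two extensions in Section 3.4.

### 3.1 Problem setup

Equip $\mathbb R^D$ and $\mathbb R^d$ with arbitrary norms. Let $(X,Y)\sim\mathcal D$ take values in $\mathbb R^D\times[K]$. Write $\mathcal D_X$ for the law of $X$ and $p(x)\in\mathbb R^K$ for the conditional law of $Y$ given $X=x$.

The teacher consists of a labeler $h:\mathbb R^D\to\mathbb R^K$, a measurable encoder $\mathsf{Enc}:\mathbb R^D\to\mathbb R^d$ and a decoder $\mathsf{Dec}:\mathbb R^d\to\mathbb R^D$. Students are maps $f:\mathbb R^D\to\mathbb R^K$ from a class $\mathcal F$. Given a classification loss $\ell$ and a distillation loss $\ell_{\rm d}$, put

$$
g_f(x)=\ell_{\rm d}(f(x),h(x)),\qquad R_f(\mathcal D)=\mathbb E\,\ell(f(X),Y),\qquad R^h_f(S)=\frac1n\sum_{i=1}^n g_f(x_i),
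$$

where $S=(x_1,\dots,x_n)$. The following conditions are those of Zaheer et al., with the constants named. They are in force throughout.

**Assumption 3.1.**

(a) $g_f(x)=\sum_y h(x)_y\,\ell(f(x),y)$, with $|\ell|\le B$ and $|g_f|\le B$. The last bound is automatic when $h(x)$ is a probability vector.

(b) Every $g_f$ is $L$-Lipschitz, and $\mathsf{Dec}$ is $L_{\mathsf{Dec}}$-Lipschitz.

The *latent class* $\mathcal G=\{g_f\circ\mathsf{Dec}:f\in\mathcal F\}$ thus consists of $\Lambda$-Lipschitz functions, where $\Lambda=LL_{\mathsf{Dec}}$. For i.i.d. codes $Z,Z_1,\dots,Z_n$ and independent uniform signs $\sigma_i$, its Rademacher complexity is

$$
\mathfrak R_n(\mathcal G)=\frac1n\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^n\sigma_i\,g(Z_i).
$$

All suprema below are measurable, since a uniformly bounded, uniformly Lipschitz class has a countable subclass that is dense for pointwise convergence. We abbreviate the confidence term and the labeler's error by

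$$
\beta_n=B\sqrt{\frac{2\log(1/\delta)}n},\qquad e_h=B\sqrt K\;\mathbb E\|p(X)-h(X)\|_2 .
$$

### 3.2 Proposed approach

To bound $\sup_g\sum_i\xi_i g(z_i)$, we remove a point $z_i$ and add its weight to that of another point $z_j$. For every $\Lambda$-Lipschitz $g$,

$$
\xi_i g(z_i)+\xi_j g(z_j)\le(\xi_i+\xi_j)\,g(z_j)+\Lambda\,\|z_i-z_j\|\,|\xi_i| . \tag{1}
$$

The error term does not depend on $g$. The merged weight is no longer a sign, so we state the estimate for general independent weights. Let

$$
H_n=\sum_{k=2}^n k^{-1/2-1/d},\qquad H_1=0 .
$$

**Lemma 3.2 (Merging).** *Let $\mathcal G$ be a nonempty class of $\Lambda$-Lipschitz functions from $\mathbb R^d$ to $[-B,B]$. Let $z_1,\dots,z_n$ have norm at most $\rho$. Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\sum_i\mathbb E\xi_i^2=s^2$. Then*

$$
\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^n\xi_i\,g(z_i)\le s\,(B+4\rho\Lambda H_n).
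$$

The proof is in Appendix A.1. Comparing $H_n$ with $\int_1^n t^{-1/2-1/d}\,dt$ gives

$$
\tau_n:=\frac{B+4\rho\Lambda H_n}{\sqrt n}\;\le\;\frac B{\sqrt n}+\rho\Lambda\cdot
\begin{cases}
8\,n^{-1/2},& d=1,\\
4\,n^{-1/2}\log n,& d=2,\\
24\,n^{-1/d},& d\ge3 .
\end{cases} \tag{2}
$$

In particular, $\tau_n\le(B+24\rho\Lambda)\,n^{-1/d}$ for all $d\ge3$.

### 3.3 Generalization via the latent space

The first result concerns distillation on samples from the data distribution.

**Theorem 3.3.** *Suppose that $\|\mathsf{Dec}(\mathsf{Enc}(x))-x\|\le\epsilon$ on the support of $\mathcal D_X$. Let $Z=\mathsf{Enc}(X)$, and let $S_n$ consist of $n$ i.i.d. draws from $\mathcal D_X$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
R_f(\mathcal D)\le R^h_f(S_n)+2\,\mathfrak R_n(\mathcal G)+\beta_n+2L\epsilon+e_h . \tag{3}
$$

*If $\|Z\|\le\rho$ almost surely, then $\mathfrak R_n(\mathcal G)\le\tau_n$.*

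The second concerns samples produced by the generator. Here $\mathcal W(\mu,\nu)$ is the infimum of $\mathbb E\|U-V\|$ over all couplings of $U\sim\mu$ and $V\sim\nu$.

**Theorem 3.4.** *Let $Z_1,\dots,Z_n$ be i.i.d. copies of any random code $Z$. Let $\tilde S_n=(\mathsf{Dec}(Z_i))_{i\le n}$, and let $\tilde{\mathcal D}_X$ be the law of $\mathsf{Dec}(Z)$. With probability at least $1-\delta$, every $f\in\mathcal F$, including the student trained on $\tilde S_n$, satisfies*

$$
R_f(\mathcal D)\le R^h_f(\tilde S_n)+2\,\mathfrak R_n(\mathcal G)+\beta_n+L\,\mathcal W(\mathcal D_X,\tilde{\mathcal D}_X)+e_h . \tag{4}
$$

*If $\|Z\|\le\rho$ almost surely, then $\mathfrak R_n(\mathcal G)\le\tau_n$.*

See Appendices A.2 and A.3 for the proofs.

**Remark 3.5 (Comparison with the printed statements).** These are Theorems 3.1 and 3.2 of Zaheer et al., with the following corrections. Section 4 shows that each is necessary.

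- The factor $2$ on $\mathfrak R_n$, which comes from symmetrization, and the factor $L$ on $\mathcal W$ are restored.
- $L$ is the Lipschitz constant on the input space, as in their general Theorem C.3. Their Theorem 3.1 names the constant on the latent space.
- The reconstruction term is $2L\epsilon$. The printed term $L\epsilon$ requires the rate constant to depend on $D$, and Proposition 3.7(b) proves that version too.
- The rate needs a size condition on the codes. This is implicit in their appeal to a theorem about spaces of diameter one.
- The bound $\mathfrak R_n=O(n^{-1/d})$ holds for $d\ge3$ and fails for $d\le2$. For $d=1$ the risk bound is unaffected, because $\beta_n$ already has order $n^{-1/2}$.

**Remark 3.6 (General distillation losses).** If we replace $R_f(\mathcal D)$ by $\mathbb E g_f(X)$ and drop $e_h$, the proofs use only that the $g_f$ are bounded and $L$-Lipschitz. In Theorem 3.3 with $\|Z\|\le\rho$, even boundedness is unnecessary for the rate. Subtract $g_f(\mathsf{Dec}(0))$ from $g_f$ and clip at $\pm B$, where $B=\Lambda\rho+L\epsilon$. Almost surely the clipping does not affect $g_f(X)$, so the generalization gap is unchanged.

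### 3.4 Unbounded codes and the reconstruction term

TGT may add Gaussian noise to the codes, which makes them unbounded. Part (a) below covers this case without a logarithmic loss. Part (b) recovers the printed reconstruction term.

**Proposition 3.7.**

*(a) If $\mathbb E\|Z\|^q\le\rho^q$ for some $q>2$, then in both theorems $\mathfrak R_n(\mathcal G)\le C_q\tau_n$, where $C_q=1+2/(1-2^{1-q/2})$.*

*(b) In Theorem 3.3 with $\|Z\|\le\rho$, the terms $2\mathfrak R_n(\mathcal G)+2L\epsilon$ may be replaced by $2\cdot5^D\tau_n+L\epsilon$.*

For $d\ge3$, part (b) is exactly the bound in Theorem C.3 of Zaheer et al. Both parts follow by applying Lemma 3.2 to pieces of the sample (Appendix A.4).

## 4 Examples

We now justify the corrections in Remark 3.5. The proofs of the theorems do not depend on this section.

**Setup.** Take $K=2$, $Y\equiv1$ and $h\equiv(1,0)$, so that $e_h=0$. Let $\mathcal F$ contain all $1$-Lipschitz maps into $(\mathbb R^2,\|\cdot\|_\infty)$. Let $\ell(u,y)=\min\{a,|1-u_y|\}$ with $0<a\le1$. Then $g_f$ ranges over all $1$-Lipschitz functions with values in $[0,a]$, and we may take $B=L=1$.

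Write $\Gamma=\sup_f\,(R_f(\mathcal D)-R_f^h(S_n))$. Suppose $\mathcal D_X$ is uniform on $M$ points at mutual distance at least $a$. The function $\min\{a,\operatorname{dist}(x,S_n)\}$ shows that, for every sample,

$$
\Gamma\ge a\,(1-n/M). \tag{5}
$$

**The factor on $\mathfrak R_n$.** Let $D=d\ge3$ with the maximum norm, and let $\mathsf{Enc}$ and $\mathsf{Dec}$ be the identity. Use the grid $\{1/m,\dots,1\}^d$, with $a=1/m$ and $n=\lfloor\theta m^d\rfloor$ for fixed $\theta\in(0,1)$. Since the functions take values in $[0,a]$, we have $\mathfrak R_n\le a/2$. Meanwhile $\Gamma\ge(1-\theta)a$, and $a\sqrt n\to\infty$. Taking $\theta$ small rules out $\Gamma\le c\,\mathfrak R_n+O(n^{-1/2})$ for every $c<2$.

**The meaning of $L$.** Keep this grid but take $\mathsf{Enc}=\mathsf{Dec}=0$ and $\epsilon=1$. The latent class consists of constants, so its Lipschitz constant is zero and $\mathfrak R_n\le n^{-1/2}$. Yet $\Gamma\sqrt n\to\infty$. The latent Lipschitz constant therefore cannot replace $L$.

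**The factor on $L\epsilon$.** Let $D=M=n^2$, use the coordinate vectors scaled by $\epsilon=1/2$, and take $\mathsf{Enc}=\mathsf{Dec}=0$. In the $\ell_1$ norm, (5) with $a=2\epsilon$ gives $\Gamma\ge2L\epsilon(1-1/n)$. All other terms in (3) are $O(n^{-1/2})$. In the Euclidean norm, the same points give $\Gamma\ge\sqrt2L\epsilon(1-1/n)$. So the coefficient $1$ is impossible with constants independent of $D$.

**The factor on $\mathcal W$.** Let $\mathcal D_X$ and $\tilde{\mathcal D}_X$ be point masses at $0$ and $t>0$ on the line. Take $a=1$ and allow $(1/t)$-Lipschitz students. The loss $\min\{1,|x-t|/t\}$ has gap $1$. Here $\mathfrak R_n\le n^{-1/2}$, and $\mathcal W=t$ is arbitrarily small.

**The size of the codes.** Take identity maps, $a=1$, and $2n$ collinear points at unit spacing. Then (5) gives $\Gamma\ge1/2$, so no uniform rate holds without a size condition.

**Dimensions one and two.** Take $a=1$. Constant functions alone give $\mathfrak R_n\ge cn^{-1/2}$, which excludes the rate $n^{-1}$ for $d=1$.

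For $d=D=2$, take identity maps and the uniform law on the Euclidean square $[0,1/2]^2$. By Kantorovich–Rubinstein duality, $\Gamma$ is the Wasserstein distance between $\mathcal D_X$ and its empirical measure. Its expectation is at least $c\sqrt{\log n/n}$ (Ajtai et al., 1984). The printed bound, integrated over $\delta$, would give $\mathbb E\Gamma=O(n^{-1/2})$, a contradiction.

## 5 Conclusion and Future Directions

The latent-space bounds for TGT follow from one elementary fact: among weighted points in a ball, some point can be merged into its nearest neighbor at small expected cost. This gives the claimed rate for every $d\ge3$, with a constant that depends on neither dimension. For $d=2$, where the claimed rate is false, our bound exceeds the optimal one by a factor $\sqrt{\log n}$. It would be interesting to remove this factor by an equally short argument. Another open direction is to treat codes that adapt to the student during training, since both the original theorems and ours assume i.i.d. samples.

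## A Deferred proofs from Section 3

### A.1 Proof of Lemma 3.2

We use induction on $n$. For $n=1$ the left side is at most $B\,\mathbb E|\xi_1|\le Bs$. For $n\ge2$, put $r_i=\min_{j\ne i}\|z_i-z_j\|\le2\rho$ and $s_i=(\mathbb E\xi_i^2)^{1/2}$. The open balls with centers $z_i$ and radii $r_i/2$ are disjoint and lie in the ball of radius $2\rho$ about the origin. Comparing volumes gives $\sum_i r_i^d\le(4\rho)^d$. By the AM–GM inequality,

$$
\min_i r_is_i\le\Big(\prod_i r_i\Big)^{1/n}\Big(\prod_i s_i\Big)^{1/n}\le\Big(\frac1n\sum_i r_i^d\Big)^{1/d}\Big(\frac1n\sum_i s_i^2\Big)^{1/2}\le4\rho s\,n^{-1/2-1/d}.
$$

Take a minimizing $i$ and a nearest neighbor $z_j$ of $z_i$. Delete $z_i$ and replace $\xi_j$ by $\xi_i+\xi_j$. By (1), the original expected supremum exceeds the new one by at most $\Lambda r_i\,\mathbb E|\xi_i|\le4\rho\Lambda s\,n^{-1/2-1/d}$. The remaining $n-1$ weights are independent and centered, and their total variance is still $s^2$. By induction, the new expected supremum is at most $s(B+4\rho\Lambda H_{n-1})$. Adding the two bounds proves the lemma. ∎

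### A.2 Proof of Theorem 3.3

Write $S_n=(x_1,\dots,x_n)$ and $Z_i=\mathsf{Enc}(x_i)$. Replacing a point by its reconstruction changes $g_f$ by at most $L\epsilon$. Apply Lemma B.1 to $\mathcal G$. With probability at least $1-\delta$, for all $f$,

$$
\begin{aligned}
\mathbb E g_f(X)&\le\mathbb E g_f(\mathsf{Dec}(Z))+L\epsilon\\
&\le\frac1n\sum_i g_f(\mathsf{Dec}(Z_i))+2\mathfrak R_n(\mathcal G)+\beta_n+L\epsilon\\
&\le R_f^h(S_n)+2\mathfrak R_n(\mathcal G)+\beta_n+2L\epsilon .
\end{aligned}
$$

As in Zaheer et al., Assumption 3.1(a) and the Cauchy–Schwarz inequality give

$$
R_f(\mathcal D)-\mathbb E g_f(X)=\mathbb E\sum_y\big(p(X)_y-h(X)_y\big)\,\ell(f(X),y)\le e_h . \tag{6}
$$

Adding the two displays proves (3). If $\|Z\|\le\rho$, condition on the codes and apply Lemma 3.2 with $\xi_i=\sigma_i$ and $s=\sqrt n$. Dividing by $n$ gives $\mathfrak R_n(\mathcal G)\le\tau_n$. ∎

### A.3 Proof of Theorem 3.4

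For any coupling of $X\sim\mathcal D_X$ and $\tilde X\sim\tilde{\mathcal D}_X$, we have $\mathbb E g_f(X)-\mathbb E g_f(\tilde X)\le L\,\mathbb E\|X-\tilde X\|$. Taking the infimum over couplings gives

$$
\mathbb E g_f(X)\le\mathbb E g_f(\mathsf{Dec}(Z))+L\,\mathcal W(\mathcal D_X,\tilde{\mathcal D}_X).
$$

By Lemma B.1, with probability at least $1-\delta$, the first term on the right is at most $R_f^h(\tilde S_n)+2\mathfrak R_n(\mathcal G)+\beta_n$ for all $f$. Adding (6) proves (4). The bound on $\mathfrak R_n(\mathcal G)$ follows as in Appendix A.2. ∎

### A.4 Proof of Proposition 3.7

**(a)** We split into shells, as is usual for unbounded measures (e.g., Fournier and Guillin, 2015). Let $A_0=\{\|z\|\le\rho\}$, and let $A_j=\{2^{j-1}\rho<\|z\|\le2^j\rho\}$ for $j\ge1$. Put $\pi_j=\mathbb P(Z\in A_j)$, and let $n_j$ count the codes in $A_j$. Then $\mathbb E\sqrt{n_j}\le\sqrt{n\pi_j}$.

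A supremum of a sum is at most the sum of the suprema. Conditioning on the codes and applying Lemma 3.2 to each nonempty shell therefore gives

$$
\mathfrak R_n(\mathcal G)\le\frac1n\sum_{j\ge0}\mathbb E\sqrt{n_j}\;\big(B+4\cdot2^j\rho\Lambda H_n\big)\le\tau_n\sum_{j\ge0}2^j\sqrt{\pi_j}.
$$

Markov's inequality gives $\pi_j\le2^{-q(j-1)}$ for $j\ge1$, so the last sum is at most $C_q$.

**(b)** We may assume $\epsilon>0$. In the closed $\epsilon$-ball of $\mathbb R^D$, choose a maximal set $u_1,\dots,u_N$ with mutual distances greater than $\epsilon/2$. Comparing volumes gives $N\le5^D$. By maximality, there is almost surely a least index $J$ with $\|X-\mathsf{Dec}(Z)-u_J\|\le\epsilon/2$.

Use $(Z,J)$ as the code and $(z,j)\mapsto\mathsf{Dec}(z)+u_j$ as the decoder. The proof of (3) uses no structure on the code space, so (3) holds for this generator with reconstruction term $2L(\epsilon/2)=L\epsilon$.

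For each fixed $j$, the functions $z\mapsto g_f(\mathsf{Dec}(z)+u_j)$ are $\Lambda$-Lipschitz and bounded by $B$. Split the sample according to $J$ and apply Lemma 3.2 to each part. Each part contributes at most $\tau_n$, so the new Rademacher complexity is at most $5^D\tau_n$. ∎

## B Toolbox

For completeness we prove the textbook Rademacher bound (Mohri et al., 2018, Theorem 3.3). It relies on McDiarmid's (1989) inequality: if a function $\Phi$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $\mathbb P(\Phi>\mathbb E\Phi+t)\le e^{-2t^2/(nc^2)}$.

**Lemma B.1.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. in any measurable space. Let $\mathcal G$ be a class of functions into $[-B,B]$ for which the suprema below are measurable. With probability at least $1-\delta$,*

$$
\Phi:=\sup_{g\in\mathcal G}\Big(\mathbb E g(Z)-\frac1n\sum_i g(Z_i)\Big)\le2\,\mathfrak R_n(\mathcal G)+\beta_n .
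$$

*Proof.* Changing one $Z_i$ changes $\Phi$ by at most $2B/n$. Hence $\Phi\le\mathbb E\Phi+\beta_n$ with probability at least $1-\delta$. Let $(Z_i')$ be an independent copy of the sample. Jensen's inequality and the symmetry of each pair $(Z_i,Z_i')$ give

$$
\mathbb E\Phi\le\mathbb E\sup_g\frac1n\sum_i\big(g(Z_i')-g(Z_i)\big)=\mathbb E\sup_g\frac1n\sum_i\sigma_i\big(g(Z_i')-g(Z_i)\big)\le2\,\mathfrak R_n(\mathcal G).\qquad∎
$$
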